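# Order Limits of Functional Observers with Arbitrarily Many Delay Channels under Delayed Output Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether extra delay channels can replace extra observer states when a functional $z(t)=Fx(t)$ of a linear time-delay system is estimated from delayed measurements. The observer is retarded, internally stable and convergent for all inputs. It may use any finite number of internal point delays from a set $S$ whose least element is the state delay $\tau$. We call $S$ *thin* if it has at most $\exp(Dt^\beta)$ elements up to $t\tau$, for some $\beta<1$. This covers all sums of copies of $\tau$ and of the measurement delay $h\ge\tau$, whatever their ratio.

For thin $S$, an observer of order $q$ exists only if every pole $\lambda$ of the undelayed part of the plant satisfies $\tau\Re\lambda\le\pi q+O(\log^2 2q)$. No constant smaller than $\pi$ works for all thin sets. If the input-to-functional map has an exponentially unstable pole and all measurements are delayed by $h$, the order for thin $S$ must grow at least as a power of $h$.

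For scalar plants with undelayed coefficient $a$ and $h=\tau$, a first-order observer with delays at multiples of $\tau$ exists exactly when $a\tau<\log16$. With an exponentially dense delay set, first order suffices for every scalar plant and every $h$.

## I. Introduction

A functional observer driven by delayed measurements must predict the present value of the functional. Observers with internal point delays are a natural tool for this, and they have long been used for plants with state delay [1]. Trinh, Nam and Fernando [2] recently developed such observers for delayed outputs. They offer two remedies when a design fails: raise the order, or add an internal delay channel. In their scalar example, a second channel raises the admissible delay from below $0.5$ s to $0.56$ s. The second remedy is pursued further in [3], [4].

These works certify particular designs through sufficient conditions. They leave open whether enough channels would compensate any delay at a fixed order.

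The known spectral results concern few delays. A scalar equation with undelayed coefficient $a$ and one delayed term can be stabilized exactly when $a\tau<1$ [5]. With two terms, $a<1/\tau+1/h$ suffices, but the root-assignment method behind this result can fail with three [6]. For one delay and any order, a root of maximal multiplicity is dominant [7]. Necessary conditions for static multiple-delay feedback are given in [8]. The bounds of [9] concern a controller that must tolerate a whole interval of delays, whereas here the delay is known. Distributed delays remove the limitation altogether [10], although replacing them by point delays can destroy stability [11].

With arbitrarily many channels, the number of gains and their size are both unbounded, so counting parameters gives no information. We show that a limit exists nevertheless. It comes from an a priori estimate for stable quasi-polynomials, analogous to Schottky's theorem on functions that omit two values. To our knowledge, no bound of this kind that is uniform in the number of channels was previously available.

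**Contributions:** For thin delay sets and general plants, we prove two lower bounds on the observer order (Theorems 1 and 4). They are independent of the number of channels, the gains and the arithmetic of the delays. Three results for scalar plants show how precise they are:

- The constant $\pi$ in Theorem 1 is optimal over uniform delay grids (Theorem 2).
- The first-order limit for multiples of $\tau=h$ is exactly $\log16$ (Theorem 3).
- Both lower bounds fail for exponentially dense sets (Theorem 5).

**Organization:** Section II states the problem, and Section III collects the lemmas. Sections IV and V treat aligned and longer measurement delays. Section VI concludes. The longer proofs are in the Appendix.

## II. System Description and Problem Statement

Consider, as in [2], the real system
$$
\begin{aligned}
\dot x(t)&=Ax(t)+A_\tau x(t-\tau)+Bu(t),\\
y(t)&=C_\tau x(t-\tau)+C_hx(t-h),\qquad z(t)=Fx(t),
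\end{aligned}\tag{1}
$$
with $h\ge\tau>0$. Our constructions concern its scalar case
$$
\dot x(t)=ax(t)+bx(t-\tau)+u(t),\quad y(t)=x(t-h),\quad z(t)=x(t).\tag{2}
$$

A *delay set* is a set $S\subset[\tau,\infty)$ containing $\tau$. Put $r(t)=\#(S\cap[0,t\tau])$.

- $S$ is *thin* if $r(t)\le\exp(Dt^\beta)$ for $t\ge1$, where $D>0$ and $0<\beta<1$.
- $S$ is *exponentially dense* if, for some $c>0$, it meets $[t,t+e^{-ct}]$ for all large $t$.

Finite sets and uniform grids are thin. The nonzero sums $j\tau+kh$ with integers $j,k\ge0$ satisfy $r(t)\le(1+t)^2$. They therefore form a thin set whose parameters $D,\beta$ do not depend on $\tau$ or $h$.

*Functional Observer over $S$*

Consider
$$
\begin{aligned}
\dot w(t)&=Nw(t)+\sum_{\gamma\in S}N_\gamma w(t-\gamma)+\sum_{\theta\ge0}\big(G_\theta y(t-\theta)+J_\theta u(t-\theta)\big),\\
\hat z(t)&=\sum_{\theta\ge0}\big(K_\theta w(t-\theta)+M_\theta y(t-\theta)\big),\qquad w(t)\in\mathbb R^q.
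\end{aligned}\tag{3}
$$
All sums are finite but of unrestricted length, and the delays $\theta$ are arbitrary. Let
$$
\mathcal N(s)=sI-N-\sum_{\gamma\in S}N_\gamma e^{-\gamma s},\qquad \Delta(s)=\det\mathcal N(s).\tag{4}
$$
We call (3) a *functional observer of order $q$ over $S$* if $\Delta$ has no zero in $\Re s\ge0$ and $\hat z(t)-z(t)\to0$ for all initial functions and inputs. Every convergent design with Structure A, B or C in [2] is of this type, whichever augmentation it uses.

The problem is to determine how large $q$ must be.

## III. Notation and Preliminaries

A *quasi-polynomial* is a finite sum $\sum p_\gamma(s)e^{-\gamma s}$ with polynomial coefficients and delays $\gamma\ge0$. Its *size* is $\sum(1+\deg p_\gamma)$. It is *stable* if it has no zero in $\Re s\ge0$. Except in $\hat z$, a hat denotes the Laplace transform. The letter $C$ denotes positive constants that may change from line to line.

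The first lemma is a power-sum inequality of the Turán–Halász type; see [12].

**Lemma 1.** *If $f$ is a quasi-polynomial of size at most $n$, then for all $s\in\mathbb C$ and $T>0$,*
$$|f(s)|\le8n^2\max_{1\le j\le n^3}|f(s+ijT)|.$$

*Proof.* Let $\rho=1-1/n$ and $p(\xi)=(1-\xi)\sum_{j<n^2}(\rho\xi)^j$. On the unit circle,
$$|p|\le\tfrac2{1+\rho}(1+\rho^{n^2})\le(1+1/n)^2.$$
Hence $\sum b_j\xi^j=\prod_\gamma p(e^{i\gamma T}\xi)^{1+\deg p_\gamma}$ has $b_0=1$, degree at most $n^3$, and modulus below $8$ there. Its zeros give $\sum b_jf(s+ijT)=0$. Parseval's identity gives $\sum_{j\ge1}|b_j|\le8n^{3/2}$. ∎

We use Lemma 1 together with a Perron-type truncation. If $X$ is holomorphic and $O(|s|^{k-1})$ in a right half-plane, define, for large $c$,
$$
X^{[L,k]}(s)=\frac1{2\pi i}\int_{\Re w=c}X(s+w)\frac{e^{Lw}\,dw}{w(1+w/2)^k}.\tag{5}
$$
This maps $p(s)e^{-\gamma s}$ with $\deg p<k$ to a term of the same form. Letting $c\to\infty$ shows that it annihilates functions that are $O(|s|^{k-1}e^{-L\Re s})$.

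The next lemma is the central result.

**Lemma 2.** *Let $\tau=1$, let $S$ be thin, and let $\Delta$ in (4) be stable. Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $N$, and put*
$$\alpha=\max(1,\max_i\Re\lambda_i),\qquad W(s)=\prod_i(s-\lambda_i+2\alpha).$$
*For each $\sigma_*\in(0,1]$ there is $C_0$, depending only on $D,\beta,\sigma_*$, such that*
$$\big|\log|\Delta(s)/W(s)|\big|\le(2\alpha q)^{C_0}\qquad(\Re s\ge\sigma_*).$$

**Lemma 3.** *Under the same hypotheses, $\alpha\le\pi q+C\log^2(2q)$, where $C$ depends only on $D,\beta$.*

**Lemma 4.** *For each $\varepsilon>0$ there is an integer $d$ with the following property. For all large $q$ there is a real stable quasi-polynomial $P+\sum_{k\ge d}P_ke^{-ks/d}$ in which $\deg P_k<q$, and $P$ is monic of degree $q$ with a real root at least $(\pi-\varepsilon)q$.*

**Lemma 5.** *Let $S$ be exponentially dense and $h>0$. Any real quasi-polynomial $s-\sum c_\gamma e^{-\gamma s}$ can be made stable by adding finitely many real multiples of $e^{-\gamma s}$ with $\gamma\in S\cap[h,\infty)$.*

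Lemmas 2–5 are proved in the Appendix.

## IV. Order Limits and Observer Design for the Case $h=\tau$

Put $\mathcal X(s)=(sI-A-A_\tau e^{-\tau s})^{-1}B$ and $\mathcal C(s)=C_\tau e^{-\tau s}+C_he^{-hs}$. Write $G(s)=\sum G_\theta e^{-\theta s}$, and likewise for $J,K,M$. Apply the convergence requirement to the solutions proportional to $e^{st}$ with $\Re s$ large. Their error must vanish identically, so
$$
F\mathcal X=K\mathcal N^{-1}J+(K\mathcal N^{-1}G+M)\,\mathcal C\mathcal X.\tag{6}
$$

The first theorem holds for every $h\ge\tau$. Its sharpness is then shown at $h=\tau$.

**Theorem 1.** *Let $S$ be thin. If (1) has a functional observer of order $q$ over $S$, then every pole $\lambda$ of $F(sI-A)^{-1}B$ satisfies*
$$\tau\,\Re\lambda\le\pi q+C\log^2(2q),$$
*where $C$ depends only on $D$ and $\beta$.*

*Proof.* By (6), the rational function $F(sI-A)^{-1}B-K_0(sI-N)^{-1}J_0$ decays exponentially as $s\to+\infty$. It is therefore zero, and $\lambda$ is an eigenvalue of $N$. Rescale time so that $\tau=1$, and apply Lemma 3. ∎

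**Theorem 2.** *Consider (2) with $h=\tau$.*

1. *If $q$ is odd and $a\tau<q$, there is a functional observer of order $q$ over $\{\tau\}$.*
2. *For each $\varepsilon>0$ there are $d$ and $q_0$ such that, if $q\ge q_0$ and $a\tau\le(\pi-\varepsilon)q$, there is a functional observer of order $q$ over the thin set $\{k\tau/d:k\ge d\}$.*

*In particular, $\pi$ cannot be replaced in Theorem 1 by a smaller absolute constant.*

*Proof.* Take $\tau=1$. Suppose that $P+\sum_{\gamma\in S}P_\gamma e^{-\gamma s}$ is real and stable, where $P$ is monic of degree $q$, $\deg P_\gamma<q$, and $P(a)=0$.

Let $N$ be the companion matrix of $P$, with the negated coefficients in its last row. Let $N_\gamma$ have the negated coefficients of $P_\gamma$ in its last row and zeros elsewhere. Then (4) is the given quasi-polynomial. Also $NH=aH$ for $H=(1,a,\dots,a^{q-1})^{\mathsf T}$. Use the observer
$$\dot w=Nw+H(by+u)+\sum_\gamma N_\gamma\big(w(t-\gamma)-Hy(t-\gamma+1)\big),\qquad\hat z=w_1.$$
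The error $e=w-Hx$ obeys $\dot e=Ne+\sum N_\gamma e(t-\gamma)$, so it tends to zero.

The substitution $s\mapsto s+c$ with $c\ge0$ moves all zeros, and the roots of $P$, to the left by $c$. Item 2 thus follows from Lemma 4.

For item 1, note that
$$\frac{s^{2q}}{(q-1)!}\int_0^1t^{q-1}(1-t)^qe^{-st}dt=P(s)+P_1(s)e^{-s}.$$
Here $\deg P_1<q$ and $P(s)=\mathbb E(s-V)^q$, where $V$ has density $v^{q-1}e^{-v}/(q-1)!$ on $v>0$. By [7, Theorem 3.1], if a quasi-polynomial of this form has a real zero of multiplicity $2q$, all its other zeros have smaller real part. So all zeros lie in $\Re s\le0$.

The variable $V$ has mean $q$ and positive cumulants, so its central moments are nonnegative. For odd $q$ this gives $P(q)\le0$. Hence $P$ has a real root at least $q>a$, and a shift with $c>0$ completes the proof. ∎

**Corollary 1.** *For (2) with $a>0$, $h=\tau$ and thin $S$, the least observer order satisfies*
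$$a\tau/\pi-C\log^2(2+a\tau)\le q_{\min}\le a\tau+2.$$

Thus, as $a\tau\to\infty$, arbitrarily many channels from a thin set save at most a factor $\pi$ over a single channel.

For first-order observers with delays at multiples of $\tau$, the limit can be found exactly. We use a theorem of Hurwitz [13]: if $g$ is holomorphic in the unit disc, vanishes exactly at $0$ and omits the value $1$, then $|g'(0)|\le16$. The modular function
$$\Lambda(\xi)=16\xi\prod_{k\ge1}\Big(\frac{1+\xi^{2k}}{1+\xi^{2k-1}}\Big)^8$$
has these properties. Related extremal problems occur in simultaneous stabilization [14].

**Theorem 3.** *System (2) with $h=\tau$ has a first-order functional observer over $\{\tau,2\tau,\dots\}$ if and only if $a\tau<\log16$. In that case one may take $N=a$ and, for any sufficiently large $m_0$,*
$$
N_{m\tau}=\frac8\tau\Big(\frac{e^{a\tau}}{16}\Big)^m\sum_{j\mid m}\frac{(-1)^{j+m/j-1}}j,\qquad1\le m\le m_0.\tag{7}
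$$

*Proof.* The proof of Theorem 1 forces $N=a$. So $\Delta(s)=s-f(e^{-\tau s})$ for a polynomial $f$ with $f(0)=a$. By the proof of Theorem 2, every real stable $\Delta$ of this form yields an observer.

Put $g(\xi)=\xi e^{\tau f(\xi)}$. The equation $g(\xi)=1$ says exactly that $s=f(\xi)$ satisfies $e^{-\tau s}=\xi$. Hence $\Delta$ is stable if and only if $g\ne1$ on the closed unit disc. In that case $g\neq1$ on a slightly larger disc, and Hurwitz's theorem gives $e^{a\tau}=g'(0)<16$.

Conversely, let $\rho=e^{a\tau}/16<1$. The function $\tau^{-1}\log(\Lambda(\rho\xi)/\xi)$ is holomorphic for $|\xi|<1/\rho$. Its constant term is $a$, and its other Taylor coefficients are (7). If $f$ runs through its Taylor polynomials, then $g\to\Lambda(\rho\xi)$ uniformly on the closed disc. So $g$ eventually omits $1$ there. ∎

*Example 1:* Example 2 of [2] has $a=2$ and $b=1$, and reaches $\tau=0.56$ s with two channels. By Theorem 3, first-order observers over multiples of $\tau$ exist exactly for $\tau<\log4\approx1.386$ s.

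For $\tau=1$, (7) begins $-3.6945,\ 2.5593,\ -1.0506$, and its first twenty exact values suffice. Indeed, the classical product
$$1-\Lambda(\xi)=\prod_{k\ge1}\Big(\frac{1-\xi^{2k-1}}{1+\xi^{2k-1}}\Big)^8$$
gives $|1-\Lambda(\rho\xi)|>4\cdot10^{-5}$ on the closed disc. The omitted terms total at most $\sum_{m>20}8(1+\log m)\rho^m<10^{-5}$.

## V. Order Limits and Observer Design for the Case $h>\tau$

Theorem 1 involves only the shortest internal delay, so it does not restrict $h$. The next result does.

**Theorem 4.** *Let $C_\tau=0$, and suppose that $F\mathcal X(s)$ has a pole with positive real part. If (1) has a functional observer of order $q$ over a thin set, then*
$$h/\tau\le(2q)^C,$$
*where $C$ depends only on $A,A_\tau,B,F,\tau,D,\beta$.*

*Proof.* Take $\tau=1$. Let $T$ be an entry of $F\mathcal X$ with a pole $\lambda$, $\Re\lambda>0$. Choose a polynomial $p$ such that the only pole of $pT$ in $\Re s\ge0$ is a simple one at $\lambda$, with residue $\varrho\neq0$. Put $X=p\Delta T$ and $k=q+\deg p+1$. By (6),
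$$X=V+O(|s|^{k-1}e^{-h\Re s})$$
in a right half-plane, where the quasi-polynomial $V$ is an entry of $pK(\operatorname{adj}\mathcal N)J$.

Let $\Phi$ be the set of sums of a delay of $\Delta$ and a nonnegative integer. Every delay $\gamma<h$ of $V$ lies in $\Phi$. Otherwise the least exception would survive multiplication by $\det(sI-A-A_\tau e^{-s})$. But the product of $X$ with this determinant is a quasi-polynomial with delays in $\Phi$, and the two products agree in all terms of delay below $h$. Consequently $X^{[h,k]}$ is a quasi-polynomial of size at most
$$n=k\lceil h+1\rceil(r(h)+1)^q,\qquad\log n\le Cqh^\beta.$$

Let $\sigma=\min(1,\Re\lambda)/3$. Lemmas 2 and 3 give $|\log|\Delta/W||\le E:=(2q)^C$ for $\Re s\ge\sigma$. The roots of $W$ have real part at most $-1$. Hence $|W(s)/W(0)|$ lies between $(1+|s|)^{-q}$ and $(1+|s|)^q$ for $\Re s\ge0$.

For $s=2\sigma+i(\Im\lambda+t)$, move the contour in (5) to $\Re w=-\sigma$. This gives
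$$X^{[h,k]}(s)=Y(t)+O\big(C^qe^E(1+|t|)^k|W(0)|\big),$$
where
$$Y(t)=\frac{\varrho\,\Delta(\lambda)e^{hw}}{w(1+w/2)^k}\bigg|_{w=\lambda-s}.$$
We have $|Y(0)|\ge C^{-q}e^{\sigma h-E}|W(0)|$ and $|Y(t)|\le|Y(0)|\,\Re\lambda/|t|$. Lemma 1, with step $16n^2\Re\lambda$, yields
$$|Y(0)|\le\tfrac12|Y(0)|+n^{Cq}e^E|W(0)|.$$
Thus $\sigma h\le2E+Cq^2h^\beta$. Since $\beta<1$, the theorem follows. ∎

**Theorem 5.** *If $S$ is exponentially dense, then (2) has a first-order functional observer over $S$ for all $a$, $b$ and $h\ge\tau$.*

*Proof.* By Lemma 5 there are gains $N_\gamma$, with $\gamma\in S$ and $\gamma\ge h$, that make $s-a-be^{-\tau s}-\sum N_\gamma e^{-\gamma s}$ stable. This is the characteristic function of the error $w-x$ for the observer
$$\dot w=aw+bw(t-\tau)+u+\sum_\gamma N_\gamma\big(w(t-\gamma)-y(t-\gamma+h)\big),\qquad\hat z=w.\quad∎$$

*Example 2:* Take (2) with $a>0$ and $b=0$, and fix $\tau$. Over the sums $j\tau+kh$, Theorem 4 forces the order to infinity with $h$. Now take $S=\{\tau\}\cup\{\tau\log k:k\ge3\}$. This set is exponentially dense, so order one suffices for every $h$. Since it has $r(t)\le e^t$, Theorems 1 and 4 are both false for $\beta=1$.

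## VI. Conclusion

Delay channels from a thin set cannot substitute for observer order, however many are used. For scalar plants, channels from an exponentially dense set can. The constant $\pi$ is optimal over the class of thin sets, and $\log16$ is the exact first-order limit for multiples of $\tau=h$.

We have not determined the best leading constant for an individual thin set, or the best exponent in Theorem 4. The constructions establish existence and make no claim about robustness margins.

## VII. Appendix: Estimates for Stable Quasi-Polynomials

Symbols introduced in each proof are local to it.

### Proof of Lemma 2

We allow complex coefficients, so the hypotheses are invariant under vertical translation. Until Step 7, constants depend only on $D,\beta$. Put $P=\prod(s-\lambda_i)$ and $\mu_i=\lambda_i-2\alpha$, so that $\Re\mu_i\le-1$.

By stability, $\psi=\log(\Delta/W)$ has a holomorphic branch on $\Re s\ge0$ that is $O(1/|s|)$ at infinity. By the Paley–Wiener theorem, $\psi=\hat\ell_*$ with $\ell_*\in L^2(0,\infty)$. Let $U=\Re\psi$.

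Suppose that $\sigma\ge0$, $\delta>0$, $\sigma+2\delta\le1$, $G\ge\max(3,\alpha,q,1/\delta)$, and $|U|\le G$ on $\Re s=\sigma$. Put $L=\lceil3\delta^{-1}\log G\rceil$ and $r=r(L+1)$. Steps 1–6 prove
$$
|U|\le C\alpha^2q^4r^3L^2\delta^{-2}G^\beta\qquad\text{on }\Re s=\sigma+2\delta.\tag{8}
$$
The idea is to carry the bound $U\approx0$ from infinite frequency down to zero frequency, with a loss at only a few scales. Write $s_t=\sigma+\delta+it$ and $\omega(T)=\prod(T+|\mu_i|)$. Note that $\omega(cT)\le c^q\omega(T)$ for $c\ge1$.

*Step 1: truncation of $\psi$.* For large $\Re s$,
$$
\psi=\hat\ell+\sum_{j\ge1}\frac{(-1)^{j-1}}j\Big(\frac{\Delta-P}P\Big)^j,\qquad
\ell(t)=-\frac{1-e^{-2\alpha t}}t\sum_ie^{\lambda_it}.\tag{9}
$$
In particular, $\ell_*=\ell$ on $[0,1)$. For an integer $l\ge0$, let $\chi_l(t)=\min(1,(l+1-t)_+)$ and $\psi_l=\widehat{\chi_l\ell_*}$. Laplace inversion and a contour shift give
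$$\psi_l(s_t)-\psi(s_t)=\frac1{2\pi i}\int_{\Re w=-\delta}\psi(s_t+w)e^{lw}\frac{e^w-1}{w^2}\,dw.$$
The same integral with $\overline{\psi(s_t+w)}$ in place of $\psi(s_t+w)$ is zero, because that function extends boundedly and holomorphically to the left of the contour. So $\psi$ may be replaced by $2U$ in the integral, and
$$|\psi_l(s_t)-\psi(s_t)|\le2Ge^{-\delta l}/\delta.\tag{10}$$
For $l=L$ this is at most $1$. The function $\chi_l(t)(1-e^{-2\alpha t})/t$ decreases from $2\alpha$ to $0$. A direct estimate and an integration by parts therefore give
$$|\widehat{\chi_l\ell}(s_t)|\le2\alpha e^{\alpha(l+1)}\sum_i\min\big(l+1,\,2/|s_t-\lambda_i|\big).\tag{11}$$

Let $\theta\in\mathbb R^r$ list $S\cap[1,L+1]$. Let $\Gamma$ be the set of numbers $m\cdot\theta\le L+1$ with $m\in\mathbb Z_{\ge0}^r$. Such vectors have $\sum m_j\le L+1$, so $\#\Gamma\le(L+2)^r$. Also $L,L+1\in\Gamma$.

By (9), between consecutive points of $\Gamma$ the function $\chi_L(\ell_*-\ell)$ is annihilated by $P(d/dt)^{L+2}$. Hence
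$$\psi_L=\widehat{\chi_L\ell}+E/P^{L+2},\qquad E=\sum_{\gamma\in\Gamma}e_\gamma(s)e^{-\gamma s},$$
with polynomials $e_\gamma$ of degree below $q(L+2)$. Use (10) and (11) with $l=0$ and $l=L$, noting that $\psi_0=\widehat{\chi_0\ell}$. This gives
$$|E(s_t)|\le M|P(s_t)|^{L+2},\qquad M=e^{C\alpha L}.\tag{12}$$
We take $C$ so large that also $M\ge8\alpha qe^{\alpha(L+1)}$.

*Step 2: truncation of $\Delta$.* Let $\Delta^\flat=\Delta^{[L',q+1]}$. Move the contour in (5) to $w=-\delta+iy$. For $|t|\le T$ and $T\ge1$, on this contour,
$$|\Delta(s_t+w)|\le e^G(2+|y|)^q\omega(T),\qquad|1+w/2|\ge(2+|y|)/5.$$
With $L'=CG/\delta$ and $C$ large, it follows that
$$|\Delta^\flat(s_t)-\Delta(s_t)|\le\omega(T).\tag{13}$$
Each delay of $\Delta$ is a sum of at most $q$ elements of $S$. So $\Delta^\flat$ has size at most $n=(q+1)(r(L')+1)^q$, and $\log n\le Cq(G/\delta)^\beta$.

*Step 3: critical scales.* Put $H=2(L+1)$. Among integer vectors of Euclidean norm at most $H$, choose $m_1,\dots,m_r$ successively. Each $m_j$ minimizes $\epsilon_j=|m_j\cdot\theta|$ outside the span of its predecessors.

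Let $m\ne0$ be any such vector, and let $j$ be least with $m\in\operatorname{span}(m_1,\dots,m_j)$. Cramer's rule and Hadamard's inequality bound its coefficients by $H^r$. Hence
$$\epsilon_j\le|m\cdot\theta|\le rH^r\epsilon_j.\tag{14}$$
Call $1$, the numbers $|\mu_i|$, and those $1/\epsilon_j$ that lie in $[1,\infty)$ *critical*. There are at most $q+r+1$ of them.

With a large absolute constant $C_1$, define
$$
\begin{aligned}
J&=q(L+2)+1,&M_1&=C_1e^{L+1}M(6J+6)^J,\\
Z&=\lceil2\pi(L+2)^{r+1}M_1\rceil,&K&=2Z^r+3n^3.
\end{aligned}
$$
Then $K\ge\max(8\alpha,2rH^r)$ and $\log K\le C\alpha q^2r^2L^2(G/\delta)^\beta$.

*Step 4: between critical scales, $U$ is close to a trigonometric sum.* Suppose that $T_1\ge1$, $T_2\ge K^8T_1$, and $(T_1,T_2)$ contains no critical number. On the annulus $KT_1\le|s|\le T_2/K$,
$$\min(|s-\lambda_i|,|s-\mu_i|)\ge(|s|+|\mu_i|)/2.\tag{15}$$
By (14), two points of $\Gamma$ differ either by at most $K/(2T_2)$ or by at least $1/T_1$. This splits $\Gamma$ into clusters. For each cluster $\mathcal I$, choose $\gamma_{\mathcal I}\in\mathcal I$ and put
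$$E_{\mathcal I}(s)=\sum_{\gamma\in\mathcal I}e_\gamma(s)e^{-(\gamma-\gamma_{\mathcal I})s}.$$

The kernel
$$\kappa(x)=\frac{\sin2x}{\pi x}\Big(\frac{\sin(x/J)}{x/J}\Big)^J$$
has Fourier transform equal to $1$ on $[-1,1]$ and to $0$ outside $[-3,3]$. For $|\Im x|\le2$ it satisfies $|\kappa(x)|\le C(J+1)^J(1+|x|)^{-J-1}$. Thus, for $KT_1\le R\le T_2/K$,
$$E_{\mathcal I}(s_t)=\int_{\mathbb R}E(s_y)e^{\gamma_{\mathcal I}s_y}\,\kappa\Big(\frac{t-y}R\Big)\frac{dy}R.$$
This holds for real $t$, and by analyticity for complex $t$.

If $|s_t|=R$, then $|t|\le2R$. Also $|P(s_y)|\le(1+|y|/R)^q\omega(R)$. Together with (12) and (15), these bounds give $|E_{\mathcal I}/P^{L+2}|\le M_1$ on the annulus.

Let $c_{\mathcal I}$ be the constant Laurent coefficient of $E_{\mathcal I}/P^{L+2}$ there. Then $|c_{\mathcal I}|\le M_1$, and the function differs from $c_{\mathcal I}$ by at most $2M_1/(K-1)$ for $K^2T_1\le|s|\le T_2/K^2$. Put $g(t)=\Re\sum c_{\mathcal I}e^{-\gamma_{\mathcal I}s_t}$. Adding the errors from (10) and (11), we obtain
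$$|U(s_t)-g(t)|\le3\qquad(K^2T_1\le t\le T_2/K^3).\tag{16}$$

*Step 5: descent.* Define
$$\phi(T)=\log^+\Big(\max_{|t|\le T}|\Delta(s_t)|/\omega(T)\Big).$$
We claim that, if $1\le T_1<T_2$ and $(T_1,T_2)$ contains no critical number, then
$$\phi(T_1)\le\phi(T_2)+Cq\log K.\tag{17}$$
If $T_2<K^8T_1$, this follows from $\phi(T_1)\le\phi(T_2)+q\log(T_2/T_1)$.

Otherwise put $T=T_2/K^4$. Dirichlet's approximation theorem gives an integer $1\le j\le Z^r$ such that every coordinate of $jT\theta/2\pi$ is within $1/Z$ of an integer. Then $|g(t+jT)-g(t)|\le1$ for all $t$.

For $t\in[K^2T_1,K^4T_1]$, the point $t+jT$ lies in $[T_2/K^4,T_2/K^3]$. By (15) and (16),
$$U(s_t)\le U(s_{t+jT})+7\le\phi(T_2)+Cq\log K.$$
So $|\Delta(s_t)|\le e^{\phi(T_2)}K^{Cq}\omega(T_1)$ on $[K^2T_1,K^4T_1]$. By (13), $\Delta^\flat$ obeys a bound of the same form.

Apply Lemma 1 to $\Delta^\flat$ at $s_t$, $|t|\le T_1$, with step $2K^2T_1$. All sampled frequencies lie in $[K^2T_1,K^4T_1]$. Using (13) once more gives (17).

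Now $\phi(T)\to0$ as $T\to\infty$. Summing (17) over the gaps between critical numbers, including the unbounded one, gives $\phi(1)\le Cq(q+r)\log K$. Since $|W(s_0)|\ge2^{-q}\omega(1)$, we have $U(s_0)\le\phi(1)+q$. By translation invariance,
$$U\le U_0:=C\alpha q^4r^3L^2(G/\delta)^\beta\qquad\text{on }\Re s=\sigma+\delta.$$

*Step 6: the lower bound.* The Fejér kernel
$$k(y)=\frac1{2\pi\alpha}\Big(\frac{\sin(y/2\alpha)}{y/2\alpha}\Big)^2$$
has Fourier transform $(1-\alpha|t|)_+$. Hence
$$\Big|\int\psi(s_{t+y})k(y)\,dy\Big|\le\int_0^{1/\alpha}|\ell|\le6q.$$
Moreover, $k\ge1/(7\alpha)$ on $[-1,1]$. So the nonnegative function $U_0-U(s_t)$ has integral at most $7\alpha(U_0+6q)$ over each interval of length $2$. Poisson's formula gives $0\le U_0-U\le C\alpha(U_0+q)/\delta$ on $\Re s=\sigma+2\delta$. This proves (8).

*Step 7: iteration.* We finish in the manner of Borel's growth lemma. Fix $\vartheta\in(0,1)$ with $(1+\vartheta)\beta<1$, and take $\delta=(\log G)^{-\vartheta}$. Thinness gives $r^3L^2\delta^{-2}=G^{o(1)}$. So, for large $C_0$ and $G\ge(2\alpha q)^{C_0}$, the right side of (8) is at most $G^{(1+\beta)/2}$.

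Start at $\sigma=0$ with the finite number $G=\sup_{\Re s\ge0}|U|$. As long as $G\ge(2\alpha q)^{C_0}$, replace $(\sigma,G)$ by $(\sigma+2\delta,G^{(1+\beta)/2})$. The successive values of $\delta$ increase geometrically, and the last is at most $(C_0\log2)^{-\vartheta}$. For large $C_0$, the total advance is therefore at most $\sigma_*$, whatever the initial $G$. The maximum principle completes the proof. ∎

### Proof of Lemma 3

We may assume $\alpha>2$. Choose $\sigma\in[1,2]$ at distance at least $1/(4q)$ from every $\Re\lambda_i$. Let $P=\prod(s-\lambda_i)$. Lemma 2 with $\sigma_*=1/2$ and the gradient estimate for harmonic functions give
$$|\Delta'/\Delta-P'/P|\le M:=(2\alpha q)^C\qquad\text{on }\Re s=\sigma.$$
Move the origin to $\sigma$, and put $\alpha'=\alpha-\sigma$ and
$$f(s)=e^s\prod_{\Re\lambda_i>0}\frac{s-\lambda_i}{s+\bar\lambda_i},\qquad X=f\cdot\Big(\frac{\Delta'}\Delta-\frac{P'}P\Big).$$
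All delays in $\Delta-P$ are at least $1$, so $X$ is holomorphic and bounded on $\Re s\ge0$. Hence $|X|\le M$ there.

Choose $\rho\in(2\alpha q^{3/2}M,4\alpha q^{3/2}M)$ that is not the modulus of a critical value of $f$. Put $b=1+\log\rho$. Suppose $\alpha'>b$. Let $\Omega$ be a component of $\{\Re s>b,\ |f|<\rho\}$ containing a root of $P$ with real part $\alpha'$.

On $\Omega$ the product in $f$ has modulus below $1/e$. So each point of $\Omega$ is within $2\alpha q$ of some $\lambda_i$, and $\Omega$ has area at most $4\pi\alpha^2q^3$.

Suppose that $\overline\Omega$ misses the line $\Re s=b$. Then $f$ maps $\Omega$ properly onto the disc of radius $\rho$. Its degree $k\ge1$ is the number of roots of $P$ in $\Omega$, and $\iint_\Omega|f'|^2=\pi k\rho^2$. The argument principle, Stokes' theorem and the Cauchy–Schwarz inequality give
$$2\pi k=\Big|\oint_{\partial\Omega}\frac{X\bar f}{\rho^2}\,ds\Big|=\frac2{\rho^2}\Big|\iint_\Omega X\overline{f'}\Big|\le\frac{4\pi\alpha q^{3/2}M\sqrt k}\rho<2\pi\sqrt k.$$
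This is impossible. So $\Omega$ meets every line $\Re s=x$ with $b<x<\alpha'$.

We now project onto the real axis, as in Beurling's projection theorem. With $\xi_i=\Re\lambda_i$ and $\Re s=x$, each factor of the product has modulus at least $|x-\xi_i|/(x+\xi_i)$. Therefore
$$\sum_{\xi_i>0}\log\frac{x+\xi_i}{|x-\xi_i|}\ge(x-b)_+\qquad(0<x<\alpha').$$
Set $x=\alpha'\sin\varphi$ and integrate against $d\varphi/\sin\varphi$ on $(0,\pi/2)$. Each term on the left contributes $\pi^2/2$, by the classical identity
$$\int_0^{\pi/2}\log\Big|\frac{1+c\sin\varphi}{1-c\sin\varphi}\Big|\frac{d\varphi}{\sin\varphi}=\pi\,\Re\arcsin c=\frac{\pi^2}2\qquad(c\ge1).$$
On the right, use $\sin\varphi\ge2\varphi/\pi$. The result is
$$\alpha'\le\pi q+b\big(1+\log(\alpha'/b)\big).$$
Whether or not $\alpha'>b$, we conclude that $\alpha\le\pi q+C\log^2(2\alpha q)$. This first gives $\alpha\le Cq$, and then the lemma. ∎

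### Proof of Lemma 4

Fix $\alpha\in(0,\pi)$ and $\eta\in(0,1)$. Constants may depend on these, but not on $q$. Steps 1–3 construct a bounded, conjugation-invariant list $\zeta_1,\dots,\zeta_q$, with $\zeta_1>\alpha$ real, such that
$$\Big|\sum_j(e^{qt\zeta_j}-1)\Big|\le Cq^2t(1+qt)^C\qquad(0\le t\le1).\tag{18}$$

*Step 1: initial points.* Put $v(\zeta)=\Re\sqrt{\zeta^2-\alpha^2}\ge0$ for $\Re\zeta\ge0$, and $v=0$ elsewhere. This function is continuous and subharmonic. Its Riesz mass on $[0,\alpha]$ is
$$\frac1\pi\int_0^\alpha\frac{x\,dx}{\sqrt{\alpha^2-x^2}}=\frac\alpha\pi<1.$$
Use the coordinate $\zeta=\frac\alpha4(w+2+w^{-1})$, $|w|>1$. By Jensen's formula, the mean of $v$ on $|w|=R$ is less than $\log R$ for some $R>1$ close to $1$. So there is a finite real sum
$$H=\log|w|+\Re\sum_{k\ge1}c_k(w^k-w^{-k})$$
with $H>v$ on $|w|=R$. It vanishes on $|w|=1$.

Subtract a small constant from $H$. Then still $H>v$ on the ellipse $\Sigma_+=\{|w|=R\}$, and $H<0$ on a smaller confocal ellipse $\Sigma_-$. On the closed ring between them, $H-\log|\zeta|$ is the real part of a holomorphic function. Runge's theorem gives a real Laurent polynomial $p$ and $\epsilon>0$ such that $F(\zeta)=\zeta e^{p(\zeta)}$ satisfies
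$$\log|F|\le-\epsilon\ \text{ on }\Sigma_-,\qquad\log|F|\ge v+\epsilon\ \text{ on }\Sigma_+.$$

By the argument principle, $F$ takes each value of modulus $1$ exactly once in the ring. Let $\Sigma$ be the set of these points. It separates the two ellipses, and $F'\ne0$ on it. Let $z_1,\dots,z_q\in\Sigma$ solve $F^q=1$. Here $z_1>\alpha$ is the real solution of $F=1$.

*Step 2: sampling and quadrature.* Consider finite sums $f(\zeta)=\sum b_le^{qt_l\zeta}$ with distinct $t_l\in[0,1]$. Put
$$\|f\|=\sum|b_l|,\qquad[f]=\max_j|f(z_j)|,\qquad M_f=\|f\|+\sup_V|f|,$$
where $V$ is the $1/q$-neighbourhood of $\Sigma$. The maximum principle gives $|f|\le M_f$ on and inside $\Sigma_-$. The Phragmén–Lindelöf principle, applied to $fe^{-q\sqrt{\zeta^2-\alpha^2}}$ in the slit right half-plane, gives $|f|\le M_fe^{qv}$. This bound is immediate in the left half-plane.

For $\zeta\in V$, apply the residue theorem on the ring to $f(\xi)/((F(\xi)^q-1)(\xi-\zeta))$. Both boundary integrals are $O(e^{-\epsilon q}M_f)$. On $\Sigma_-$ this uses $\oint f(\xi)(\xi-\zeta)^{-1}d\xi=0$. Also
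$$|F(\zeta)^q-1|\le C\min(1,q|\zeta-z_j|),\qquad|(F^q)'(z_j)|\ge q/C.$$
Hence $\sup_V|f|\le Cq[f]+Ce^{-\epsilon q}M_f$. For large $q$, therefore,
$$M_f\le Cq(\|f\|+[f]).\tag{19}$$

Let $\tilde f(\zeta)=\int_0^\zeta f$. For $x\in\mathbb C^q$, define
$$\mathcal E_x(f)=\sum_j\tilde f(z_j+x_j)-q\operatorname{Res}_0(\tilde fF'/F).$$
The residue theorem and integration by parts give
$$2\pi i\,\mathcal E_0(f)=\oint_{\Sigma_-}f\log(1-F^q)\,d\zeta-\oint_{\Sigma_+}f\log(1-F^{-q})\,d\zeta.$$
So $|\mathcal E_0(f)|\le e_0(\|f\|+[f])$, where $e_0=Cqe^{-\epsilon q}$.

*Step 3: correction of the points.* Suppose that $|\mathcal E_x(f)|\le b\|f\|+e_*[f]$ for all $f$. The Hahn–Banach theorem gives $c\in\mathbb C^q$ with
$$\sum|c_j|\le e_*,\qquad\Big|\mathcal E_x(f)-\sum c_jf(z_j)\Big|\le b\|f\|.$$
If $x$ respects complex conjugation, averaging lets us choose $c$ to respect it too.

By (19) and Cauchy's estimate, $|f'|\le Cq^2(\|f\|+[f])$ within $1/(2q)$ of each $z_j$. If the entries of $x$ and $x-c$ have modulus at most $2e_0$ and $q$ is large, Taylor's formula gives
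$$|\mathcal E_{x-c}(f)|\le(b+e_*/2)\|f\|+(e_*/2)[f].$$
Iterate from $x=0$ and $b=e_*=e_0$. The corrections total at most $2e_0$, and the limit satisfies $|\mathcal E_x(f)|\le2e_0\|f\|$.

Put $\zeta_j=z_j+x_j$ and take $f=qte^{qt\zeta}$. The residue in $\mathcal E_x$ is then a fixed polynomial in $qt$ without constant term. This proves (18).

*Step 4: a stable function with distributed delay.* Put
$$\lambda_j=q(\zeta_j-\eta),\quad P=\prod(s-\lambda_j),\quad W=(s+\eta q)^q,\quad\ell(t)=\sum_j\frac{e^{-\eta qt}-e^{\lambda_jt}}t.$$
Then $\hat\ell=\log(P/W)$ for large $\Re s$. By (18), $\int_0^1|\ell|\le Cq$.

Choose $\chi\in C^{q+2}$ that equals $1$ on $[0,1-\eta]$ and $0$ on $[1,\infty)$, with $|\chi^{(k)}|\le(Cq)^k$ for $0\le k\le q+2$. Convolving a step function with $q+3$ uniform densities gives such a function. Let $\psi=\widehat{\chi\ell}$. Then $|\psi|\le Cq$ on $\Re s\ge-1$.

We have $|\ell^{(k)}(t)|\le(Cq)^{k+2}e^{Cqt}$. Integrate by parts $q+2$ times, and compare with the expansion $\log(P/W)=\sum_k\ell^{(k)}(0)s^{-k-1}$ at infinity. This gives
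$$|\psi-\log(P/W)|\le(Cq/|s|)^{q+2}\qquad(|s|\ge Cq,\ \Re s\ge-1).$$
With the direct bound for smaller $|s|$, it follows that $|We^\psi-P|\le(Cq)^q(1+|s|)^{-2}$ on $\Re s\ge-1$. Hence
$$We^\psi=P+\hat\nu,\qquad|\nu(t)|\le(Cq)^qe^{-t},$$
with $\nu$ real. Since $\chi=1$ on $[0,1-\eta]$, we have $\hat\nu=O(|s|^qe^{-(1-\eta)\Re s})$ in a right half-plane. Thus $\nu$ vanishes on $[0,1-\eta)$.

*Step 5: point delays.* Let $\gamma(t)$ be the largest multiple of $(1-\eta)/d$ not exceeding $t$. Define the quasi-polynomial
$$\Delta(s)=P(s)+\int_{1-\eta}^T\nu(t)e^{-s\gamma(t)}\sum_{k<q}\frac{(-s(t-\gamma(t)))^k}{k!}\,dt.$$
On $\Re s\ge0$, Taylor's formula and $|W|\ge\max(|s|,\eta q)^q$ give
$$|\Delta-We^\psi|\le\big((C/d)^q+C^qe^{-T}\big)|W|.$$
On the other hand, $|We^\psi|\ge e^{-Cq}|W|$. So $\Delta$ is stable for a large $d$ independent of $q$ and a large $T$.

Rescale time so that $1-\eta$ becomes $1$. The root $\lambda_1$ becomes at least $(1-\eta)(\alpha-\eta)q$. Choosing $\alpha$ near $\pi$ and $\eta$ small completes the proof. ∎

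### Proof of Lemma 5

Let $c$ be the density constant of $S$, and put $\eta=c/7$. It suffices to stabilize a function $\Delta$ of the stated form whose zeros all lie in $\Re s<\eta$. Indeed, after a real translation of $s$, this lowers any strict bound on the real parts of the zeros by $\eta$. Finitely many repetitions then prove the lemma.

Let $\lambda_1,\dots,\lambda_k$ be the zeros of $\Delta$ in $\Re s\ge0$. Put
$$R=\prod_i\frac{s-\lambda_i}{s+1},\qquad\ell(t)=\sum_i\frac{e^{-t}-e^{\lambda_it}}t.$$
For a large integer $T\ge h$, let $\chi$ be a translate of a fixed smooth cutoff, equal to $1$ up to $T$ and to $0$ from $T+1$ on. Put $\psi=\widehat{\chi\ell}$ and $\Delta_T=\Delta R^{-1}e^\psi$. The function $\Delta_T$ is entire. Constants $C$ below do not depend on $T$.

Integration by parts gives $|\psi|\le Ce^{\eta T}/(1+|s|)$ on $\Re s\ge0$. Therefore
$$|\Delta_T(s)|\ge C^{-1}(1+|s|)\exp\Big(-\frac{Ce^{\eta T}}{1+|s|}\Big)\qquad(\Re s\ge0).\tag{20}$$
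For $\Re s\ge2\eta$, two integrations by parts give
$$|\log R-\psi|=|\widehat{(1-\chi)\ell}|\le C|s|^{-2}e^{-(\Re s-\eta)T}.$$
By the Paley–Wiener theorem, $\Delta_T-\Delta=\hat\nu$, where $\nu$ is real, supported in $[T,\infty)$, and $\|e^{-2\eta t}\nu\|_2\le C$. For fixed $T$ we also have $\Delta_T-\Delta=O(1/|s|)$ on $\Re s\ge-1/2$, so $\nu\in L^1$.

We now discretize $\nu$ on each interval $I_j=[j,j+1]$, $j\ge T$. Write $\nu_j=\int_{I_j}|\nu|\le Ce^{2\eta j}$ and $m=\lceil e^{2\eta T}\rceil$. Choose a finite set $S_j\subset S\cap I_j$ that comes within $2e^{-cj}$ of every point of $I_j$. Move the mass of $\nu$ to the nearest point of $S_j$.

For polynomials $p$ of degree at most $m$, Markov's inequality gives $\max_{I_j}|p'|\le2m^2\max_{I_j}|p|$. For large $T$ it follows that $\max_{I_j}|p|\le2\max_{S_j}|p|$. So the rounding changes the integral of $p$ by at most $8m^2e^{-cj}\nu_j\max_{S_j}|p|$.

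By the Hahn–Banach theorem, real corrections on $S_j$ of total modulus at most $8m^2e^{-cj}\nu_j$ make the rule exact for these polynomials. Its error on any $\varphi\in C^1(I_j)$ is at most
$$Ce^{-cj}\nu_j\big(\|\varphi'\|_\infty+m^2\|\varphi\|_\infty\big).$$

For $\varphi(t)=e^{-st}$ with $\Re s\ge0$, these errors sum to at most $Ce^{-\eta T}(1+|s|)$. If $|s|\le e^{\eta T}$, first subtract from $\varphi$ its Taylor polynomial of degree $m$ on each interval. The errors then sum to at most $Ce^{\eta T(m+1)}/m!\le e^{-m}$.

Use the first bound for $|s|\ge e^{\eta T}$ and the second otherwise. By (20), the total error is below $|\Delta_T|/2$ for large $T$. Finally, since $\nu\in L^1$, discarding a sufficiently remote tail of $\nu$ adds less than $|\Delta_T|/2$. The resulting finite sum, added to $\Delta$, is stable. ∎
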